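# Offline changepoint localization for stationary time series using a matrix of splices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free confidence sets for a changepoint are available when the data on each side is exchangeable, which time series rarely are. We assume only that the two segments are stationary and independent of each other. By cutting out data around a candidate and splicing the remainder, we turn any changepoint estimator into a confidence set with finite-sample coverage, whose size is controlled by the estimator's error. We then construct a single confidence set with the same coverage that, for every pair of distinct ergodic processes, has bounded width and asymptotically the smallest expected size available to an oracle who knows both laws. No mixing, moment or Markov assumption is used. At level $1-\alpha$, with at least $m$ observations on each side, both size guarantees apply within a horizon of order $\alpha m$ around the change. We prove that this horizon is unavoidable and determine it to first order in $\alpha$. Any known rate in the ergodic theorem, however slow, removes it.

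## 1 Introduction

An ordered dataset is generated by one mechanism up to an unknown index and by another afterwards, and we want a confidence set for that index. Dandapanthula and Ramdas (2025) obtained one with finite-sample coverage and no model for either mechanism, provided that both segments are exchangeable.

Ordered data is seldom exchangeable. One of their examples is accelerometer data in which climbing stairs gives way to standing, and a recording of someone climbing stairs is strongly autocorrelated. Stationarity is the natural assumption for such data. We ask whether localization is still possible under this assumption, and how much precision is lost.

Formally, let $\mathcal X$ be a standard Borel space, let $[n]=\{1,\dots,n\}$, and let $T$ be the shift $(Tx)_i=x_{i+1}$. Let $Y\sim\mu$ and $Z\sim\nu$ be independent stationary processes in $\mathcal X^{\mathbb Z}$. Under $\mathbb P_\xi$,
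$$X_i=Y_i\ \text{ for } i\le \xi,\qquad X_i=Z_i\ \text{ for } i>\xi,$$
and we observe $X_1,\dots,X_n$. This model contains the exchangeable one, since a finite exchangeable sequence extends to a stationary Markov chain of high order.

The candidates are the integers $m\le t\le n-m$, for a given *margin* $m$. In the terminology of Dandapanthula and Ramdas, the first and last $m$ observations are *certified*. Fix $\alpha\in(0,1)$. A possibly randomized set $\mathcal C$ is *valid under stationarity* if $\mathbb P_\xi(\xi\in\mathcal C)\ge1-\alpha$ for every candidate $\xi$ and all stationary $\mu,\nu$. Our contributions are as follows.

- **Any estimator gives a valid confidence set.** The probability that a nearby wrong candidate survives is at most $3/\alpha$ times a tail probability of the estimator (Theorem 1).
- **The oracle size is attainable for all ergodic pairs.** The optimal expected size for known $\mu\ne\nu$ is always finite (Proposition 2). One procedure, valid under stationarity and told nothing about $\mu$ or $\nu$, attains it asymptotically with the exact constant, among candidates within $\rho m$ of the change for any $\rho<\alpha/(1+\alpha)$ (Theorem 3).
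- **The horizon is necessary.** For $\alpha<1/2$, if the candidates span $\rho m$ with $\rho>\alpha/(1-2\alpha)$, every valid set has linear average size, even on i.i.d. segments (Theorem 4).
- **An arbitrarily slow rate removes the horizon.** Given any rate in the ergodic theorem, the whole set has finite-sample coverage and asymptotically the oracle size, with no certified data (Corollary 5).

Section 2 reviews earlier work. Section 3 gives the first algorithm, Section 4 the optimal one, and Section 5 treats distant candidates. All proofs are in Appendix A.

## 2 Related work

**Distribution-free localization.** The MCP algorithm of Dandapanthula and Ramdas (2025) tests each candidate using a column of a matrix of conformal p-values. Bhattacharyya and Ramdas (2025) study its consistency. Hore and Ramdas (2026a) use permutations within segments and prove that this approach is universal under exchangeability. Hore and Ramdas (2026b) show that, given the true likelihood ratio, the optimal width has the order of the inverse Jeffreys divergence. These coverage guarantees all require exchangeability. Theorem 3 does not, and it attains the optimal constant without the likelihood ratio.

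**Changepoints in dependent data.** Bai (1997), Elliott and Müller (2007) and Hušková and Kirch (2008) give asymptotic confidence sets for changes in a mean or regression coefficient under weak dependence. Ben Hariz, Wylie and Zhang (2007) obtain a nonparametric estimator with $O_P(1)$ error under polynomially decaying correlations. For arbitrary stationary ergodic segments, Ryabko and Ryabko (2010) and Khaleghi and Ryabko (2016) give estimators with error $o(n)$, but no confidence sets. Our feature map is a variant of the distributional distance that they use.

**Calibration under dependence.** The end-of-sample tests of Andrews (2003) compare the last block of a series with earlier blocks, and are asymptotically valid under ergodicity. Our splices are related to this idea and to the block bootstrap. Chernozhukov, Wüthrich and Zhu (2018) and Barber and Pananjady (2025) bound the coverage that conformal methods lose under dependence. Our recursions are variants of the online trackers of Gibbs and Candès (2021) and Angelopoulos, Candès and Tibshirani (2023), which control long-run error frequencies.

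**Optimal sets and universal learning.** Our benchmark uses the identity of Pratt (1961) between expected size and false coverage. For known or parametric laws, see Cobb (1978) and Siegmund (1988). Applying regret bounds to ergodic processes follows Györfi, Lugosi and Morvai (1999). The random stopping round is the usual online-to-batch conversion, the price update is a primal–dual method as in Mahdavi, Jin and Yang (2012), and the random gaps come from the random ergodic theorem of Kakutani (1951).

## 3 The matrix of splices algorithm

Conformal ranks are not valid under stationarity. In a slowly rising sawtooth with a random phase, the latest observation is nearly always the largest. We use a different invariance: deleting a stretch of data that contains the changepoint produces a new changepoint with the same law.

**Definition (Splices).** Fix an integer $h$ and an estimator $\hat u:\mathcal X^{2h}\to\{0,\dots,2h\}$. The *splice* at $a\le b$ and its *error* are
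$$S(a,b)=(X_{a-h+1},\dots,X_a,\,X_{b+1},\dots,X_{b+h}),\qquad d(a,b)=|\hat u(S(a,b))-h|.$$

The errors $d(t-i,t+i)$ form a matrix, with one column for each candidate $t$. Algorithm 1 reads a column from the deepest cut back to the uncut data.

> **Algorithm 1: matrix of splices.** Set $h=\lfloor\alpha m/6\rfloor$ and $L=m-h$. For each candidate $t$:
>
> 1. Compute $d_i=d(t-i,t+i)$ for $0\le i<L$.
> 2. Set $R_L=h$. For $i=L-1,\dots,0$, let $R_i$ be the point of $\big[R_{i+1}-\tfrac\alpha2,\ R_{i+1}+\tfrac{1-\alpha}2\big]$ closest to $d_i$.
> 3. Remove $t$ if $d_0\ge R_1+\frac12$.
>
> Return the set $\mathcal C$ of remaining candidates.

The radius $R_i$ learns how large the estimator's errors usually are. If $t$ is at distance $j$ from the change, then $d_0\approx j$. Only the last $j$ splices are contaminated, and they can raise the radius by at most $j/2$.

We measure the estimator by its tail function
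$$\beta(k)=\max_{h/2\le s\le 3h/2}\mathbb P_s\big(|\hat u(X_1,\dots,X_{2h})-s|>k\big).$$

**Theorem 1 (Finite-sample coverage and size).** *For every estimator, Algorithm 1 is valid under stationarity. For all stationary $\mu,\nu$ and all candidates with $1\le|t-\xi|\le h/2$,*
$$\mathbb P_\xi(t\in\mathcal C)\le\frac3\alpha\,\beta\!\left(\frac{|t-\xi|}4\right).$$
*Consequently,*
$$\mathbb E_\xi\big|\mathcal C\cap[\xi-h/2,\,\xi+h/2]\big|\le1+8\int_0^\infty\min\{1,3\beta(k)/\alpha\}\,dk .$$

The algorithm is not given $\beta$, and the theorem does not need ergodicity.

For example, suppose the segments are i.i.d. with densities $f_0,f_1$, let $\hat u$ maximize the likelihood, and put $D=-\log\int\sqrt{f_0f_1}$. After the change, the running product of $\sqrt{f_0/f_1}$ is a supermartingale with mean $e^{-Dl}$ at step $l$, and the same holds in reverse before the change. Ville's inequality gives $\beta(k)\le2e^{-Dk}$, so the size bound is $1+8(1+\log(6/\alpha))/D$. For bounded log-likelihood ratios this is the order shown to be optimal under exchangeability by Hore and Ramdas (2026b). Coverage now survives arbitrary stationary dependence.

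## 4 How small can the confidence set be?

### 4.1 The oracle size

Suppose an oracle knows $\mu$ and $\nu$, sees the whole two-sided sequence, and reports each $t$ with probability $\psi(T^tX)$. Its coverage is $\mathbb E_0\psi$ and its expected size is $\sum_j\mathbb E_j\psi$. We therefore define
$$\ell_\alpha(\mu,\nu)=\inf\Big\{\sum_{j\in\mathbb Z}\mathbb E_j\psi\ :\ \psi:\mathcal X^{\mathbb Z}\to[0,1],\ \ \mathbb E_0\psi\ge1-\alpha\Big\}.$$

**Proposition 2 (Oracle lower bound).** *Let $\mu\neq\nu$ be ergodic. Then $\ell_\alpha(\mu,\nu)<\infty$. Let $I_n$ be integer intervals with $|I_n|\to\infty$, and let $\mathcal C_n$ be any sets, possibly depending on $\mu,\nu$, with $\mathbb P_\xi(\xi\in\mathcal C_n)\ge1-\alpha$ for all $\xi\in I_n$. For every $\varepsilon>0$ there is $k$ such that*
$$\liminf_{n\to\infty}\frac1{|I_n|}\sum_{\xi\in I_n}\mathbb E_\xi\big|\mathcal C_n\cap[\xi-k,\xi+k]\big|\ge\ell_\alpha(\mu,\nu)-\varepsilon .$$

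### 4.2 Subroutines

We attain this bound by combining a backtest, which removes candidates at moderate distances, with a learner, which handles the closest ones. From now on,
$$G=\lfloor(\log m)^{1/3}\rfloor,\quad r=\lceil\sqrt G\,\rceil,\quad B=\lfloor m^{1/2}\rfloor,\quad H=\lfloor m^{1/4}\rfloor,$$
$$L=\Big\lfloor\frac{m-BH(G+1)}{1+\alpha}\Big\rfloor,\qquad h=\lfloor\alpha L\rfloor .$$
If $G<1$ or $h<1$, we keep every candidate.

**A universal estimator.** Let $A_1,A_2,\dots$ generate the σ-field of $\mathcal X$. List the finite intersections of the sets $\{x\in\mathcal X^{\mathbb N}:x_i\in A_l\}$ as $F_1,F_2,\dots$, with repetitions, so that $F_k$ involves only $i,l\le k$. Define
$$\Phi_i(x)=\big(2^{-k}\mathbf 1\{(x_i,x_{i+1},\dots)\in F_k\}\big)_{k\ge1},$$
and use the Euclidean norm. Distinct stationary laws give distinct means to $\Phi_i$. For a string of length $N$, set coordinate $k$ of $\Phi_i$ to zero when $i+k-1>N$, and put
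$$\Gamma(u)=\Big\|\sum_{i\le u}\Phi_i-\frac uN\sum_{i\le N}\Phi_i\Big\|.$$
In this section, $\hat u$ is the smallest maximizer of $\Gamma$.

**The backtest.** Call $d(a,b)>r$ an *alarm*. Define the alarm count and the *weight*
$$N(a,b)=\sum_{i=0}^{L-1}\mathbf 1\{d(a-i,b+i)>r\},\qquad w(a,b)=\Big(1-\frac{N(a,b)}{\alpha L}\Big)_+ .$$
The backtest removes a candidate that raises an alarm when alarms in its column are rare. The weight records the share of the error budget that is left for the learner.

**The learner.** A *rule* is a map $\psi:\mathcal X^G\to[0,1]^G$, where $\psi_k(x)$ is the probability of reporting position $k$. Let $\Psi$ be the set of rules that depend only on the indicators $\mathbf 1\{x_i\in A_l\}$ with $i,l\le G$. It is the convex hull of its $2^{G2^{G^2}}$ members with values in $\{0,1\}^G$.

A *round* consists of strings $x^{(1)},\dots,x^{(G)}\in\mathcal X^G$ and weights $w_1,\dots,w_G\in[0,1]$, where $j$ is the correct answer for $x^{(j)}$. The size and the miss rate of a rule in that round are
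$$\sigma(\psi)=\frac1G\sum_{j,k}\psi_k(x^{(j)}),\qquad e(\psi)=\frac1G\sum_j\big(1-\psi_j(x^{(j)})\big).$$

The learner chooses a rule before each round, over $H$ epochs of $B$ rounds. It keeps a price $q$, initially $-\eta$, where $\eta=H^{-1/2}$. Within an epoch it plays as follows.

- If $q\le0$, it plays $\psi\equiv1$.
- If $q\ge1$, it plays $\psi\equiv0$.
- Otherwise it restarts exponential weights over the $\{0,1\}^G$-valued members of $\Psi$, with loss $q\sigma+e$, and plays the weighted average.

After the epoch, it adds to $q$ the epoch average of
$$\frac{\eta}{G}\sum_jw_j\big[\alpha-(1-\psi_j(x^{(j)}))\big].$$

With $M$ experts and losses in $[0,1]$, exponential weights at learning rate $\sqrt{8\log M/B}$ has regret at most $\sqrt{(B/2)\log M}$ over any $B$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). After rescaling the losses, the average regret in an epoch against every $\psi\in\Psi$ is at most
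$$\mathrm{reg}=(G+1)\big(G2^{G^2}/B\big)^{1/2},$$
which tends to zero as $m\to\infty$.

### 4.3 The algorithm and its guarantee

> **Algorithm 2: learning from splices.**
>
> 1. Draw independently a uniform residue modulo $G$, a uniform $J\in[BH]$, fair bits $\epsilon_i,\epsilon_i'\in\{0,1\}$, and $V_0,V_1\sim\mathrm{Unif}(0,1)$.
> 2. Remove every candidate $t$ with $d(t,t)>r$ and $N(t,t)\le\alpha L$.
> 3. Consider each block $\{g+1,\dots,g+G\}$ that contains a candidate, with $g$ in the chosen residue class. Put
> $$a_i=g-iG-\textstyle\sum_{l\le i}\epsilon_l,\qquad b_i=g+iG+\sum_{l\le i}\epsilon'_l.$$
> Round $i$ has strings $x^{(j)}=(X_{a_i+1},\dots,X_{a_i+j},X_{b_i+j+1},\dots,X_{b_i+G})$ and weights $w_j=w(a_i+j,b_i+j)$. Feed rounds $J-1,\dots,1$ to a fresh learner, and let $\psi$ be its next rule.
> 4. Remove $t=g+k$ if $V_0<w(t,t)$ and $V_1>\psi_k(X_{g+1},\dots,X_{g+G})$.
>
> Return the set $\mathcal C$ of remaining candidates.

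Since $L+h+BH(G+1)\le m$, the decision about $t$ uses only $X_{t-m+1},\dots,X_{t+m}$.

**Theorem 3 (Oracle size under stationarity).**

(i) *Algorithm 2 is valid under stationarity for all $n$ and $m$.*

(ii) *Let $\mu\ne\nu$ be ergodic, let $0<\rho<\alpha/(1+\alpha)$, and write $\mathcal C_\rho=\mathcal C\cap[\xi-\rho m,\xi+\rho m]$. As $m\to\infty$, uniformly in $n$ and $\xi$,*
$$\max_{t\in\mathcal C_\rho}|t-\xi|=O_P(1)\qquad\text{and}\qquad\limsup\,\mathbb E_\xi\min\{|\mathcal C_\rho|,K\}\le\ell_\alpha(\mu,\nu)\quad\text{for every }K\ge1.$$
*The same holds if the algorithm is run at levels that tend to $\alpha$ from below.*

Here $\max\emptyset=0$. The arbitrary cap $K$ prevents events of vanishing probability from contributing to the expectation. The count in Proposition 2 is also bounded, so the upper and lower bounds match exactly.

## 5 How much certified data is needed?

Let $W=n-2m$ be the span of the candidates. If $W\le\rho m$ with $\rho<\alpha/(1+\alpha)$, then Theorem 3 describes the entire confidence set. A slightly larger span makes localization impossible.

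**Theorem 4 (The horizon is necessary).** *Let $\alpha<1/2$, and suppose $\mathcal C$ has coverage $1-\alpha$ for all candidates and all pairs of distinct ergodic laws. If the segments are in fact i.i.d. from any two distributions $Q_0\ne Q_1$, then*
$$\sum_{\xi=m}^{n-m}\mathbb E_\xi|\mathcal C|\ \ge\ 2\sum_{k=1}^{W}\big((1-2\alpha)k-\alpha m\big)_+ .$$
*In particular, if $W\ge\rho m$ for a fixed $\rho>\alpha/(1-2\alpha)$, the average size is $\Omega(W)$.*

Thus the size drops from linear to the oracle constant as $m/W$ passes from below $1/\alpha-2$ to above $1/\alpha+1$. At the 95% level, these two values are 18 and 21. The obstruction is that a stationary process can itself switch regimes once in a long while.

Very little information rules this out. For a sequence $v(k)\to0$, let $\mathcal S(v)$ be the class of stationary laws satisfying
$$\mathbb E\Big\|\frac1k\sum_{i=1}^k\Phi_i-\bar\Phi\Big\|\le v(k)\quad\text{for all }k,$$
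where $\bar\Phi$ is the almost sure limit of the averages. By the ergodic theorem, every stationary law belongs to some such class. Variance bounds show that a single class contains all mixtures of i.i.d. laws, together with all laws whose strong mixing coefficients lie below a given null sequence.

Put $k=\lceil\sqrt n\,\rceil$, $\varepsilon_n=(v(k)+(2k+2)/n)^{1/2}$ and $m=\lceil n\sqrt{\varepsilon_n}\,\rceil$. With $\Gamma$ computed from the full sample, define the screen
$$\mathcal D=\{t\in[n]:\Gamma(t)\ge\max\Gamma-4n\varepsilon_n\}.$$
Let $\mathcal C^v$ be $\mathcal D$ minus the candidates removed by Algorithm 2 at level $\alpha-\varepsilon_n$. If $\varepsilon_n\ge\alpha$, let $\mathcal C^v=[n]$.

**Corollary 5 (No certified data).** *For all $n$, all $\xi\in[n]$ and all $\mu,\nu\in\mathcal S(v)$, we have $\mathbb P_\xi(\xi\in\mathcal C^v)\ge1-\alpha$.*

*Moreover, let $\mu\neq\nu$ be any ergodic laws, whether or not they lie in $\mathcal S(v)$. If $n\to\infty$ with $\xi/n$ bounded away from $0$ and $1$, then*
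$$\liminf\mathbb P_\xi(\xi\in\mathcal C^v)\ge1-\alpha,\qquad\max_{t\in\mathcal C^v}|t-\xi|=O_P(1),$$
*and $\limsup\mathbb E_\xi\min\{|\mathcal C^v|,K\}\le\ell_\alpha(\mu,\nu)$ for every $K\ge1$.*

The assumed rate $v$ does not appear in the limiting size. Protection against very long memory therefore costs nothing asymptotically.

## 6 Conclusion

Within a horizon of about $\alpha m$, stationarity alone gives finite-sample coverage, and ergodicity then gives asymptotically the precision of an oracle. Beyond the horizon some quantitative assumption is necessary, and an arbitrarily weak one suffices.

Algorithm 1 can be applied directly to any estimator. Algorithm 2 is an attainability result: its constants are impractical, and its convergence is not uniform in $\mu,\nu$. We have kept the assumptions of a single change and of independent segments. Removing them, and closing the gap between $\alpha/(1+\alpha)$ and $\alpha/(1-2\alpha)$, remain open.

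## Appendix A: Proofs of main results

For $a,b\in\mathbb Z$, the *ideal splice* is $(Y_{a-h+1},\dots,Y_a,Z_{b+1},\dots,Z_{b+h})$. It equals $S(a,b)$ whenever $a\le\xi\le b$. Ideal errors, weights and rounds are defined in the same way, reading the left part from $Y$ and the right part from $Z$. Since $Y$ and $Z$ are independent and stationary, the joint law of these ideal quantities is invariant under translations of $(a,b)\in\mathbb Z^2$.

### A.1 Proof of Theorem 1

*Coverage.* Take $t=\xi$ and extend $(d_i)$ to all $i\ge0$ using ideal splices. This sequence is stationary with values in $[0,h]$. The recursion moves towards $d_i$, so it also stays in $[0,h]$.

Let $p_l$ be the probability that $d_0\ge R_1+\frac12$ when the recursion starts at $R_l=h$. Starting at $l+1$ instead gives $R_l\le h$, and each update is nondecreasing in the previous radius. Hence $p_{l+1}\ge p_l$.

Now start a single run at $R_M=h$, and let $E_i=\{d_i\ge R_{i+1}+\frac12\}$ for $0\le i<M$. By stationarity, $\mathbb P(E_i)=p_{M-i}$. The update gives $R_i-R_{i+1}\ge(\mathbf 1_{E_i}-\alpha)/2$, so
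$$0\ge R_0-h\ge\tfrac12\sum_{i<M}(\mathbf 1_{E_i}-\alpha).$$
Thus $(p_1+\dots+p_M)/M\le\alpha$ for every $M$. Since $(p_l)$ is nondecreasing, every $p_l$ is at most $\alpha$, including $p_L$.

*Size.* Let $j=|t-\xi|$ and $k=j/4$. For $i\ge j$ the splices are ideal, so $c_i=\mathbf 1\{d_i>k\}$ is part of a stationary sequence with mean at most $\beta(k)$.

The maximal ergodic theorem states that the running averages of a nonnegative stationary sequence ever exceed $\lambda$ with probability at most the mean divided by $\lambda$. So, except with probability $2\beta(k)/\alpha$,
$$c_j+\dots+c_{j+l-1}\le\alpha l/2\qquad\text{for all }1\le l\le L-j.\tag{1}$$

The excess $z_i=(R_i-k)_+$ satisfies $z_i\le(z_{i+1}+(c_i-\alpha)/2)_+$ and $z_L\le h$. Unrolling this recursion gives
$$z_j\le\max\Big\{0,\ \max_{1\le l\le L-j}\sum_{i=j}^{j+l-1}\frac{c_i-\alpha}2,\ \ h+\sum_{i=j}^{L-1}\frac{c_i-\alpha}2\Big\}.$$
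Under (1) the right side is zero, because $L-j\ge m-3h/2\ge4h/\alpha$. Therefore $R_j\le k$, and $R_1+\frac12\le k+j/2=3j/4$.

The string $S(t,t)$ has its change at position $h\pm j$. So $d_0\ge j-k=3j/4$, except with probability $\beta(k)$. It follows that $t$ survives with probability at most $(1+2/\alpha)\beta(k)\le3\beta(k)/\alpha$. Summing over $t$, and using that $\beta$ is nonincreasing, gives the last claim. ∎

### A.2 Proof of Proposition 2

We first introduce a device that is also used in Lemma 8. Choose $k_0$ with $\mu(F_{k_0})\ne\nu(F_{k_0})$. An affine function $f$ of $\mathbf 1_{F_{k_0}}$ then has positive mean under $\mu$ and negative mean under $\nu$. Write $f_i=f(x_i,\dots,x_{i+k_0-1})$. Call $t$ a *$\kappa$-anchor* of $x$ if
$$\sum_{i=t-l+1}^{t}f_i>0\quad\text{and}\quad\sum_{i=t+1}^{t+l}f_i<0\qquad\text{for all }l\ge\kappa.$$
The sum of $f_i$ between two anchors cannot have both signs. Hence
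$$\text{a $\kappa$-anchor and a $\kappa'$-anchor are less than $\max\{\kappa,\kappa'\}$ apart.}\tag{2}$$

Let $\tau(x)$ be the least positive integer $\kappa$ for which $0$ is a $\kappa$-anchor. By Birkhoff's theorem, applied backwards to $Y$ and forwards to $Z$, $\tau$ is finite $\mathbb P_0$-almost surely.

For $\psi=\mathbf 1\{\tau\le\kappa\}$, the sum $\sum_j\mathbb E_j\psi$ is the expected number of $\kappa$-anchors, which is at most $\kappa$ by (2). Also $\mathbb E_0\psi\to1$ as $\kappa\to\infty$. Thus $\ell_\alpha<\infty$. Mixing two choices of $\psi$ shows that $\ell_\alpha$ is convex in $\alpha$, so it is continuous on $(0,1)$.

Define $\ell_{\alpha,k}$ like $\ell_\alpha$, with the sum restricted to $|j|\le k$. We claim that
$$\ell_{\alpha,k}\uparrow\ell_\alpha.\tag{3}$$
For $\lambda>\sup_k\ell_{\alpha,k}$, consider the sets
$$\Big\{0\le\psi\le1:\ \mathbb E_0\psi\ge1-\alpha,\ \sum_{|j|\le k}\mathbb E_j\psi\le\lambda\Big\}.$$
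They are nonempty, nested, and weakly compact in $L^2(\sum_j2^{-|j|}\mathbb P_j)$. A point in their intersection shows that $\ell_\alpha\le\lambda$, which proves (3).

Finally, let $\psi_t(x)$ be the probability that $t\in\mathcal C_n$ given $X=x$, and put $\psi=|I_n|^{-1}\sum_{t\in I_n}\psi_t\circ T^{-t}$. Then
$$\mathbb E_j\psi=\frac1{|I_n|}\sum_{t\in I_n}\mathbb P_{t+j}(t\in\mathcal C_n).$$
In particular $\mathbb E_0\psi\ge1-\alpha$, so
$$\ell_{\alpha,k}\le\sum_{|j|\le k}\mathbb E_j\psi\le\frac1{|I_n|}\sum_{\xi\in I_n}\mathbb E_\xi\big|\mathcal C_n\cap[\xi-k,\xi+k]\big|+\frac{k(k+1)}{|I_n|}.$$
Together with (3), this proves the lower bound. ∎

### A.3 Three lemmas

Let $\mu\ne\nu$ be ergodic, let $\phi_\mu,\phi_\nu$ be the corresponding means of $\Phi_i$, and put $\Delta=\|\phi_\mu-\phi_\nu\|>0$. Fix $\gamma\in(0,\frac12]$.

Call $a$ *typical for $Y$* if, for every $k\ge r$, the average of $\Phi_i(Y)$ over $a-k<i\le a$ is within $\gamma\Delta/8$ of $\phi_\mu$. Call $b$ *typical for $Z$* if the same holds for $\Phi_i(Z)$ over $b<i\le b+k$, with $\phi_\nu$. By Birkhoff's theorem, a given position is typical with probability tending to one as $r\to\infty$.

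**Lemma 6 (Accuracy of the universal estimator).** *Let $r\ge16/(\gamma\Delta)$. Suppose a string of length $N$ consists of $s$ entries of $Y$ ending at a typical position, followed by entries of $Z$ starting just after a typical position. If $\min\{s,N-s\}\ge\max\{\gamma N,r\}$, then*
$$\Gamma(u)\le\Gamma(s)-\gamma\Delta|u-s|/4\qquad\text{whenever }|u-s|\ge r.$$
*In particular, $|\hat u-s|<r$.*

*Proof.* Coordinate $k$ of the string's features differs from that of the infinite processes at no more than $2(k-1)$ positions. The norms of all the differences therefore sum to at most $\sum_k2(k-1)2^{-k}=2$.

Let $y_k$ be the average of the string's features over the $k$ positions ending at $s$, and $z_k$ the average over the $k$ positions after $s$. For $k\ge r$, they are within $\gamma\Delta/4$ of $\phi_\mu$ and $\phi_\nu$ respectively.

Let $D(u)$ be the vector whose norm is $\Gamma(u)$. Direct calculation gives
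$$D(s)=\frac{s(N-s)}N(y_s-z_{N-s}),\qquad D(s+k)=\Big(1-\frac k{N-s}\Big)D(s)+k(z_k-z_{N-s}).$$
Here $\|D(s)\|/(N-s)\ge\gamma(\Delta-\gamma\Delta/2)\ge3\gamma\Delta/4$, and $\|z_k-z_{N-s}\|\le\gamma\Delta/2$. This proves the claim for $u=s+k$. The case $u<s$ is symmetric. ∎

For epoch $p$, let $\sigma_p$ and $e_p$ be the learner's average size and miss rate. Let $\sigma_p(\psi)$ and $e_p(\psi)$ be those of a fixed rule $\psi$, and let $\omega_p$ be the average of $1-w_j$ over the epoch.

**Lemma 7 (Deterministic guarantees for the learner).** *The following hold for every sequence of $BH$ rounds.*

(a) *Summing over all rounds and all $j$, the rules played satisfy $\sum w_j(1-\psi_j(x^{(j)}))\le\alpha\sum w_j$.*

(b) *Let $\psi\in\Psi$, $s\ge0$, $0<c\le\alpha$ and $K\ge1$, and put*
$$\zeta_p=\mathrm{reg}+2(\sigma_p(\psi)-s)_++(e_p(\psi)-\alpha+c)_++\omega_p.$$
*Then*
$$\frac1H\sum_p\min\{\sigma_p,K\}\le s+\frac K{cH}\sum_p\zeta_p+\frac{4K^2}{c^2\sqrt H}.$$

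*Proof.* Write $q_{p+1}-q_p=\eta u_p$, so that $|u_p|\le1$. The price cannot fall when $q_p\le0$ and cannot rise when $q_p\ge1$. It therefore stays in $[-\eta,1+\eta]$. In particular $q_{H+1}\ge q_1$, which is (a).

For (b), note that $u_p\ge\alpha-e_p-\omega_p$. We claim that
$$\frac{u_p+\zeta_p}{\max\{q_p,c/K\}}\ge\min\{\sigma_p,K\}-s.\tag{4}$$
If $q_p\le0$, then $e_p=0$, and the left side is at least $\alpha K/c\ge K$.

If $q_p>0$, then
$$q_p\sigma_p+e_p\le q_p\sigma_p(\psi)+e_p(\psi)+\mathrm{reg}.$$
For $q_p<1$ this is the regret bound. For $q_p\ge1$ the left side equals $1$, and every rule satisfies $\sigma+e\ge1$. Since $q_p\le2$, we obtain
$$u_p+\zeta_p\ge q_p(\sigma_p-s)+c.$$
The left side of (4) is thus at least $\sigma_p-s$ when $q_p\ge c/K$, and at least $K-s$ otherwise. This proves (4).

Let $\Lambda$ be an antiderivative of $q\mapsto1/\max\{q,c/K\}$. Its derivative is at most $K/c$ and is $(K/c)^2$-Lipschitz. Hence
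$$\sum_p\eta u_p\Lambda'(q_p)\le\Lambda(q_{H+1})-\Lambda(q_1)+\frac{H\eta^2K^2}{2c^2}\le\frac{3K}c+\frac{K^2}{2c^2}\le\frac{4K^2}{c^2}.$$
Divide by $\eta H=\sqrt H$ and average (4) over $p$. ∎

**Lemma 8 (A comparison rule).** *Let $\mu\neq\nu$ be ergodic and $\varepsilon>0$. There are $c\in(0,\alpha/4)$ and rules $\psi\in\Psi$, one for each large $m$, such that over any $B$ consecutive ideal rounds,*
$$\mathbb E\big(\sigma_p(\psi)-\ell_\alpha-3\varepsilon\big)_+\to0,\qquad\mathbb E\big(e_p(\psi)-\alpha+2c\big)_+\to0.$$

*Proof.* We make the following choices in order. None depends on $m$.

1. By continuity of $\ell_\alpha$, choose $c$ and $\psi^*$ with $\mathbb E_0\psi^*\ge1-\alpha+4c$ and $\sum_j\mathbb E_j\psi^*\le\ell_\alpha+\varepsilon$.
2. Choose $\kappa$ with $\mathbb P_0(\tau>\kappa)\le c$, and then $\kappa'\ge\kappa$ with $\kappa\,\mathbb P_0(\tau>\kappa')\le\varepsilon$.
3. Choose $k\ge k_0$ and a $[0,1]$-valued function $\chi$ of the indicators $\mathbf 1\{x_i\in A_l\}$ with $|i|,l\le k$, such that $\sum_{|j|\le\kappa'}\mathbb E_j|\chi-\psi^*|\le\min\{c,\varepsilon\}$. This is possible by martingale convergence under the finite measure $\sum_{|j|\le\kappa'}\mathbb P_j$.

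For a finite string, define anchors by imposing only those inequalities whose sums can be computed from the string. For $k<t<G-k$, put
$$\psi_t(x)=\chi(T^tx)\,\mathbf 1\{t\text{ is a $\kappa$-anchor of }x\},$$
and put $\psi_t=0$ for the other $t$. Then $\psi\in\Psi$ once $G\ge k$. Property (2) still holds for positions in $(k,G-k)$, so at most $\kappa$ entries of $\psi(x)$ are nonzero.

Take a string $x^{(j)}$ of an ideal round with $k<j<G-k$. Extend it by $Y$ on the left and by $Z$ on the right, and move the junction to $0$. The resulting sequence $x$ has law $\mathbb P_0$. By (2),
$$\sum_t\psi_t(x^{(j)})\le\sum_{|u|\le\kappa'}\chi(T^ux)+\kappa\mathbf 1\{\tau(x)>\kappa'\},$$
and by definition,
$$1-\psi_j(x^{(j)})\le1-\chi(x)+\mathbf 1\{\tau(x)>\kappa\}.$$
The two right sides are fixed bounded functions of $x$, with means at most $\ell_\alpha+3\varepsilon$ and $\alpha-2c$. The remaining values of $j$ contribute $O(1/G)$ to the size and the miss rate.

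It remains to show that, for a fixed bounded function $F$ and each $j$, the average of $F(x)$ over $B$ rounds tends to $\mathbb E_0F$ in $L^2$, uniformly in $j$ and $G$.

The shifts of $Y$ and of $Z$ induce commuting unitary operators on $L^2(\mu\otimes\nu)$. By ergodicity and Fubini's theorem, only constants are fixed by both. The joint spectral measure $\lambda$ of $F-\mathbb E_0F$ on the torus therefore has no atom at $(1,1)$. Averaging over the bits, the covariance between rounds $i$ apart has modulus at most
$$\int\Big|\frac{1+z}2\Big|^i\,\Big|\frac{1+z'}2\Big|^i\,d\lambda(z,z').$$
This bound does not depend on $j$ or $G$, and it tends to zero by dominated convergence. Since $B\to\infty$, the variance of the average tends to zero. ∎

### A.4 Proof of Theorem 3

*Part (i).* Let $\bar w$ be the common mean of the ideal weights. We bound the two ways in which $\xi$ can be removed.

For step 2, let $c_i$ indicate an alarm on the ideal splice at $(\xi-i,\xi+i)$, and let
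$$E_i=\{c_i=1,\ c_i+\dots+c_{i+L-1}\le\alpha L\}.$$
If any of $E_0,\dots,E_{L-1}$ occurs, the window of the first one contains the alarms of all the others. Hence $\sum_{i<L}\mathbf 1_{E_i}\le\min\{N(\xi,\xi),\alpha L\}$. By stationarity,
$$\mathbb P_\xi(\text{step 2 removes }\xi)=\mathbb P(E_0)\le\frac{\mathbb E\min\{N(\xi,\xi),\alpha L\}}L=\alpha(1-\bar w).\tag{5}$$

For step 4, consider the block containing $\xi$. The position $j_0=\xi-g$ is uniform on $[G]$. Let $\mathcal R_0,\mathcal R_1,\dots$ be the ideal rounds of this block. They form a stationary sequence, because the increments of $(a_i,b_i)$ are i.i.d. and independent of $(Y,Z)$. Their law does not depend on $g$, so they are independent of $j_0$.

The rounds with $i\ge1$ that the algorithm uses are ideal, since $a_i+j\le\xi\le b_i+j$ for all $j\in[G]$. The observed block is string $j_0$ of $\mathcal R_0$, and $w(\xi,\xi)$ is its weight. Given $J$, the list $(\mathcal R_{J-1},\dots,\mathcal R_0)$ has the law of the first $J$ terms of the full run $(\mathcal R_{BH-1},\dots,\mathcal R_0)$. This gives the following fact.

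> (∗) The learned rule, the observed block, $j_0$ and $w(\xi,\xi)$ have the same joint law as the rule played, the string, its index and its weight at a uniformly chosen round and index of the full run.

By (∗) and Lemma 7(a), step 4 removes $\xi$ with probability at most $\alpha\bar w$. Adding (5) gives $\alpha$.

*Part (ii).* Run the algorithm on the two-sided sequence, with every integer as a candidate. The actual output is a subset of this one, and the law of this set relative to $\xi$ depends on neither $n$ nor $\xi$. It suffices to treat this larger set.

Since $h/m\to\alpha/(1+\alpha)$, we can fix $\gamma\in(0,\frac12)$ with $\rho m\le(1-2\gamma)h$ for large $m$. Let $U$ be the number of positions within $2m$ of $\xi$ that are atypical for $Y$, plus the number that are atypical for $Z$. Since $r\to\infty$, we have $\mathbb EU=o(m)$.

**Candidates beyond distance $2r$.** With probability tending to one, $\xi$ is typical for both processes. Lemma 6 then gives $d(t,t)>r$ for all $t$ with $2r<|t-\xi|\le\rho m$.

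For $i\ge|t-\xi|$, the splice at $(t-i,t+i)$ is ideal. By Lemma 6 it can raise an alarm only if one of its two cut positions is atypical. Thus
$$N(t,t)\le|t-\xi|+U\qquad\text{for all }|t-\xi|\le\rho m.\tag{6}$$
The right side is at most $(1-2\gamma)\alpha L+U$. So, with probability tending to one, step 2 removes every $t$ with $2r<|t-\xi|\le\rho m$.

**The remaining candidates.** With probability at least $1-4r/G\to1$, all $t$ with $|t-\xi|\le2r$ lie in the block of $\xi$. By (6), the minimum of $w(t,t)$ over this block tends to one in probability. Hence $V_0$ lies below this minimum with probability tending to one. On these events,
$$|\mathcal C_\rho|\le\#\{k:V_1\le\psi_k(X_{g+1},\dots,X_{g+G})\}.$$
In the representation (∗), the right side has conditional mean $\sigma_p$, given the full run and the epoch $p$ of the chosen round. Jensen's inequality gives
$$\mathbb E_\xi\min\{|\mathcal C_\rho|,K\}\le\frac1H\sum_p\mathbb E\min\{\sigma_p,K\}+o(1).$$

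Apply Lemma 7(b) with the rule and the constant $c$ from Lemma 8, and with $s=\ell_\alpha+3\varepsilon$. We have $\mathrm{reg}\to0$. By Lemma 6, $\mathbb E\omega_p=1-\bar w\le\mathbb P(c_0=1)/\alpha\to0$. Together with Lemma 8, this shows that $\mathbb E\zeta_p\to0$ uniformly in $p$. Lemma 8 has slack $2c$ where only $c$ is needed, so the same holds at nominal levels tending to $\alpha$.

Since $H\to\infty$, the limit superior of $\mathbb E_\xi\min\{|\mathcal C_\rho|,K\}$ is at most $\ell_\alpha+3\varepsilon$. Let $\varepsilon\to0$.

**Bounded width.** The residue class is uniform, so the conditional probability that $t\in\mathcal C$ has the form $\psi^{(m)}(T^tX)$. Part (i) gives $\mathbb E_0\psi^{(m)}\ge1-\alpha$. Hence $\mathbb E_\xi|\mathcal C\cap[\xi-k,\xi+k]|\ge\ell_{\alpha,k}$. For $\rho m\ge k$, it follows that
$$\ell_{\alpha,k}+\mathbb P_\xi\Big(\max_{t\in\mathcal C_\rho}|t-\xi|>k\Big)\le\mathbb E_\xi\min\{|\mathcal C_\rho|,2k+2\}\le\ell_\alpha+o(1).$$
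By (3), the maximum is $O_P(1)$. ∎

### A.5 Proof of Theorem 4

Fix $t=m+k$ with $1\le k\le W$. Form a periodic sequence of labels, with $t$ zeros followed by $k$ ones, and give it a uniformly random phase. Given the labels, draw each $Y_i$ independently from $Q_0$ or $Q_1$ according to its label. This process is stationary and ergodic, being a factor of the product of a cyclic rotation and an i.i.d. process. Let $Z$ be i.i.d. from $Q_1$, and place the changepoint at $t$.

For each $\xi\in\{m,\dots,t-1\}$, with probability $1/(t+k)$ the labels at positions $1,\dots,t$ are $\xi$ zeros followed by $t-\xi$ ones. These events are disjoint. On each of them, the sample follows the i.i.d. model with changepoint $\xi$. Coverage at $t$ therefore requires
$$\frac1{t+k}\sum_{\xi=m}^{t-1}\mathbb P_\xi(t\notin\mathcal C)\le\alpha,$$
where $\mathbb P_\xi$ refers to the i.i.d. model. Equivalently,
$$\sum_{\xi=m}^{t-1}\mathbb P_\xi(t\in\mathcal C)\ge k-\alpha(m+2k)=(1-2\alpha)k-\alpha m.$$
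Sum the positive parts over $k$. Reversing time gives the same bound for the pairs with $t<\xi$, which proves the inequality.

If $W\ge\rho m$, then $\alpha m\le(\alpha/\rho)W$, and $\alpha/\rho<1-2\alpha$. So the right side is $\Omega(W^2)$. Dividing by $W+1$ gives the last claim. ∎

### A.6 Proof of Corollary 5

Let $\mu,\nu\in\mathcal S(v)$. Put $\phi_i=\bar\Phi(Y)$ for $i\le\xi$ and $\phi_i=\bar\Phi(Z)$ for $i>\xi$, and let
$$\Xi=\max_{u\le n}\Big\|\sum_{i\le u}(\Phi_i-\phi_i)\Big\|.$$
Cut each segment into blocks of length $k=\lceil\sqrt n\,\rceil$. A partial sum consists of complete blocks and at most two incomplete ones. Each summand has norm at most one, and the boundary errors total at most $2$, as in Lemma 6. Hence
$$\mathbb E\,\Xi\le nv(k)+2k+2=n\varepsilon_n^2,$$
and $\mathbb P(\Xi>n\varepsilon_n)\le\varepsilon_n$.

Replacing $\Phi_i$ by $\phi_i$ changes $\Gamma$ by at most $2\Xi$, and the resulting function is maximized at $\xi$. Thus $\xi\in\mathcal D$ whenever $\Xi\le n\varepsilon_n$. Theorem 3(i) and a union bound give the finite-sample coverage.

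Now let $\mu\ne\nu$ be any ergodic laws, and suppose $\gamma\le\xi/n\le1-\gamma$. Apply Lemma 6 to the full sample with $r=\lfloor n\varepsilon_n\rfloor$, which tends to infinity. With probability tending to one, the lemma has two consequences.

First, $\max\Gamma\le\Gamma(\xi)+r$, because $\Gamma$ changes by at most one per step. So $\xi\in\mathcal D$.

Second, every $t\in\mathcal D$ satisfies
$$|t-\xi|\le\max\{r,\ 16n\varepsilon_n/(\gamma\Delta)\}=o(m).$$

Since $m\to\infty$ and $m=o(n)$, the set $\mathcal D$ then consists of candidates within the horizon of Theorem 3. Parts (i) and (ii) of that theorem give the remaining claims. ∎
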